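\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\title{With unknown margins, Kendall's tau has a smaller worst asymptotic
variance than every transformed rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the margins are known, the worst asymptotic variance of the canonical
estimator of a transformed rank correlation is the fourth moment of its
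concordance-inducing distribution $G$, so that Blomqvist's beta is optimal. We
study this comparison for i.i.d.\ data with unknown continuous margins and an
unrestricted copula. For every $G$, we identify the limiting worst-case variance
of the rank-based estimator and show that no asymptotically unbiased estimator
improves on it. Up to universal constants it is the fourth moment plus a
rearrangement term, and the upper bound holds at every sample size. The new term
can be infinite even if $G$ has all moments. Our main result is that the worst
asymptotic variance is at least $1.69$ for every $G$, whereas that of Kendall's
tau is $27/16=1.6875$. Under this criterion Kendall's tau is thus strictly
preferable to every transformed rank correlation. The value for Blomqvist's beta
is $4$.
\end{abstract}

\section{Introduction}

A measure of concordance \cite{scarsini} summarizes the tendency of two
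continuous random variables to be large together by a number that depends only
on their copula $C$. Many such measures are linear correlations of scores. If
$G$ is a symmetric distribution with mean zero and variance one, the
$G$-transformed rank correlation is
\[
\kappa_G(C)=\E[G^{-1}(U)G^{-1}(V)],\qquad (U,V)\sim C.
\]
The uniform, two-point and normal distributions give Spearman's rho
$\rho_{\rm S}$, Blomqvist's beta $\beta$ and van der Waerden's coefficient
$\zeta$.

Koike and Hofert \cite{kh} proposed to choose among these measures by the best
and worst asymptotic variances of their estimators over a set of copulas. They
assumed that the margins are known. The worst asymptotic variance over all
copulas is then $\E_G[X^4]$. Hence $\beta$ is optimal, and the measure induced by
the Beta$(1/2,1/2)$ distribution is preferable to $\rho_{\rm S}$. Their estimator
of Kendall's tau $\tau$ loses a factor of two against that of $\beta$. They asked
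how these conclusions change when only ranks are available, and suggested that
other estimators of $\tau$ be included in the comparison.

Earlier work on rank-based estimators does not settle these questions. The limit
theorems in \cite{rsz,ruymgaart} impose growth and regularity conditions on the
scores or on the underlying law. The comparison in \cite{cd} is made at the
normal model. Genest and Segers \cite{gs} show that ranks reduce the asymptotic
covariance of the empirical copula under a positive dependence condition. Over
all copulas, the classical bounds on the asymptotic variance are $2$ for $\tau$
\cite{dk} and $3$ for $\rho_{\rm S}$ \cite{hoeffding}. Both rely on a
$U$-statistic structure that a general $\kappa_G$ does not have.

We answer the two questions for the worst asymptotic variance over all copulas,
with no smoothness or tail condition on $G$ beyond a finite variance. First, this
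quantity is the square of the Lipschitz constant of $\kappa_G$ for the Fisher--Rao
distance, and the usual rank-based estimator is optimal
(Theorem~\ref{thm:exact}). Second, it is comparable to $\E_G[X^4]+N(G)^2$, where
$N(G)$ measures how strongly the steep parts of $G^{-1}$ can interact with its
tails (Theorem~\ref{thm:two}). The upper bound is a bivariate counterpart of
H\'ajek's variance inequality for simple linear rank statistics \cite{hajek}.
Third, it is at least $1.69$ for every $G$ (Theorem~\ref{thm:main}). The value for
$\tau$ is $27/16$, by a theorem of Ahlswede and Katona \cite{ak}. So no choice of
$G$, and no estimator of $\kappa_G$, matches the sample version of Kendall's tau
(Corollary~\ref{cor:tau}).

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:var} determines
the worst asymptotic variance. Section~\ref{sec:opt} treats its minimization
over $G$, and Section~\ref{sec:tau} gives the comparison with $\tau$. Limitations
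are discussed in Section~\ref{sec:end}. All proofs are in
Section~\ref{sec:proofs}.

\section{Transformed rank correlations with unknown margins}\label{sec:def}

Let $\cP$ be the set of laws on $\IR^2$ with continuous margins. The copula of
$P\in\cP$ is $C_P$, and we write $\kappa(P)=\kappa(C_P)$. Let $\cG$ be the set of
symmetric distributions with mean zero and variance one. These are the
standardized concordance-inducing distributions of \cite{kh}. For $G\in\cG$ we
write $g=G^{-1}$, so that $g$ is nondecreasing and $g(1-u)=-g(u)$ almost
everywhere.

\begin{definition}[Rank-based estimator]
Let $(R_i,S_i)$, $i=1,\dots,n$, be the componentwise ranks of an i.i.d.\ sample
from $P\in\cP$. The rank-based estimator of $\kappa_G$ is
\[
\hat\kappa_{G,n}=\frac1n\sum_{i=1}^n g_n(R_i)g_n(S_i),\qquad
g_n(r)=n\int_{(r-1)/n}^{r/n}g(u)\,\rd u .
\]
\end{definition}

This is $\kappa_G$ evaluated at the empirical checkerboard copula. We call
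estimators $T_n$ of $\kappa$ \emph{asymptotically unbiased} if
$\E_P[T_n]\to\kappa(P)$ for every $P\in\cP$.

\begin{definition}[Lipschitz constant]
For $P,Q\in\cP$ and $\kappa:\cP\to\IR$, let
\[
d(P,Q)=2\arccos\int\sqrt{\rd P\,\rd Q},\qquad
L(\kappa)=\sup_{P\ne Q}\frac{|\kappa(P)-\kappa(Q)|}{d(P,Q)}\in[0,\infty].
\]
\end{definition}

The metric $d$ is the Fisher--Rao distance. The margins of $P$ and $Q$ may differ,
which is how their being unknown enters.

\section{The worst asymptotic variance of $\kappa_G$}\label{sec:var}

\subsection{An information bound and its attainment}

We start from a form of the Cram\'er--Rao inequality that requires no
differentiability of $\kappa$. Bounds of this type are classical; see \cite{dl}
for the related Hellinger modulus of continuity.

\begin{proposition}[Information bound]\label{prop:info}
Let $\kappa:\cP\to\IR$. All asymptotically unbiased estimators $T_n$ satisfy
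\[
\liminf_{n\to\infty}\sup_{P\in\cP}n\Var_P(T_n)\ge L(\kappa)^2 .
\]
Arbitrary estimators satisfy the same bound with the mean squared error in place
of the variance.
\end{proposition}

\begin{theorem}[Optimality of the rank-based estimator]\label{thm:exact}
For every $G\in\cG$, the estimator $\hat\kappa_{G,n}$ is asymptotically unbiased
and
\[
\lim_{n\to\infty}\sup_{P\in\cP}n\Var_P(\hat\kappa_{G,n})=L(\kappa_G)^2,
\]
whether or not the right-hand side is finite.
\end{theorem}

We therefore call $L(\kappa_G)^2$ the \emph{worst asymptotic variance} of
$\kappa_G$. The supremum is taken before the limit. In \cite{kh} the order is
immaterial, because the canonical estimator there is a sample mean.

\subsection{What replaces the fourth moment}

\begin{definition}[Rearrangement term]
Let $|g|^*$ be the decreasing rearrangement of $|g|$. Let $\cM(g)$ be the set of
Lipschitz functions $m:[0,1]\to[0,\infty)$ with $\int_Z m\le\int_0^{|Z|}|g|^*$ for
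all Borel sets $Z$, where $|Z|$ is the Lebesgue measure. With $I_u$ the closed
interval between $u$ and $1-u$, put
\[
N(G)^2=\sup_{m\in\cM(g)}\int_0^1\Bigl(\int_{I_u}m\,\rd g\Bigr)^2\rd u .
\]
\end{definition}

The condition on $m$ says that $m(U)$ is below $|g(U)|$ in the increasing convex
order. One may think of $m(u)$ as the size of the regression $\E[g(V)\mid U=u]$,
which multiplies the error made by ranking the first coordinate near $u$.

\begin{theorem}[Two-sided variance inequality]\label{thm:two}
For every $G\in\cG$, we have $L(\kappa_G)^2\ge\E_G[X^4]$ and
\[
\frac{\E_G[X^4]+N(G)^2}{37}\le L(\kappa_G)^2
\le\sup_{n\ge1}\sup_{P\in\cP}n\Var_P(\hat\kappa_{G,n})
\le509\,\bigl(\E_G[X^4]+N(G)^2\bigr).
\]
\end{theorem}

\begin{corollary}[Finiteness]\label{cor:finite}
Let $G\in\cG$.
\begin{enumerate}
\item If $G$ is supported in $[-H,H]$, then $L(\kappa_G)^2\le4H^4$.
\item If $G$ is unimodal, then $N(G)\le\frac{64}{9}\E_G[X^4]^{1/2}$. Hence
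$L(\kappa_G)<\infty$ if and only if $\E_G[X^4]<\infty$.
\item If $G$ has unbounded support and the measure $\rd g$ is not absolutely
continuous, then $L(\kappa_G)=\infty$.
\end{enumerate}
\end{corollary}

Part 3 applies whenever an unbounded support has a gap. An example is the
standardized law of $\sgn(Y)+\delta Y$, with $Y$ standard normal and $\delta>0$.
With known margins, its worst asymptotic variance tends to the optimal value $1$
as $\delta\to0$. With unknown margins it is infinite for every $\delta>0$.

\section{Optimal concordance-inducing distributions}\label{sec:opt}

\subsection{The classical measures}

With known margins, the four measures in the next proposition have worst
asymptotic variances $1$, $1.5$, $1.8$ and $3$. With unknown margins, the first two
fall behind Spearman's rho.

\begin{proposition}[Classical measures]\label{prop:classical}
Let $G_0$ be the standardized Beta$(1/2,1/2)$ distribution. Then
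\[
L(\beta)^2=4,\qquad L(\kappa_{G_0})^2>3.12,\qquad
2.41<L(\rho_{\rm S})^2\le3,\qquad 3\le L(\zeta)^2<\infty .
\]
\end{proposition}

\subsection{A lower bound for all concordance-inducing distributions}

\begin{theorem}[Universal lower bound]\label{thm:main}
For every $G\in\cG$, we have $L(\kappa_G)^2\ge1.69$.
\end{theorem}

The proof first trims the tails of a hypothetical counterexample and obtains a
bounded one. Two families of shuffles of the comonotonicity copula then constrain
the partial integrals of $|g|$ and $g^2$. A comparison argument selects, depending
on $G$, one constraint that is incompatible with $\int g^2=1$. Trimming also gives
information on the optimal $G$.

\begin{proposition}[Existence of an optimal $G$]\label{prop:exist}
The infimum of $L(\kappa_G)^2$ over $\cG$ is attained and lies in $[1.69,3]$.
Every minimizer is supported in $\{x:x^2\le3+\sqrt6\}$.
\end{proposition}

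\section{Comparison with Kendall's tau}\label{sec:tau}

Let $\hat\tau_n=\binom n2^{-1}\sum_{i<j}\sgn\{(R_i-R_j)(S_i-S_j)\}$ be the usual
unbiased estimator of $\tau$. The next statement is a translation of the
Ahlswede--Katona theorem.

\begin{proposition}[Worst asymptotic variance of $\tau$]\label{prop:tau}
We have $\lim_n\sup_{P\in\cP}n\Var_P(\hat\tau_n)=L(\tau)^2=27/16$.
\end{proposition}

Propositions~\ref{prop:info} and~\ref{prop:tau} and Theorem~\ref{thm:main} give
the comparison announced in the title.

\begin{corollary}[Kendall's tau is preferable to every $\kappa_G$]\label{cor:tau}
For every $G\in\cG$ and all estimators $T_n$,
\[
\lim_{n\to\infty}\sup_{P\in\cP}n\E_P\bigl[(\hat\tau_n-\tau(P))^2\bigr]
=\frac{27}{16}<1.69\le
\liminf_{n\to\infty}\sup_{P\in\cP}n\E_P\bigl[(T_n-\kappa_G(P))^2\bigr].
\]
The same holds for variances if $T_n$ is asymptotically unbiased for $\kappa_G$.
\end{corollary}

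\begin{remark}[Smooth densities]
The laws in our proofs are mostly singular, but the lower bounds remain valid if
$\cP$ is restricted to laws with smooth positive densities. Indeed, convolution
with a normal law does not increase $d$, and a measure of concordance converges
as the smoothing vanishes. So $L$ is unchanged. The paths used to prove
Proposition~\ref{prop:info} also stay in this class.
\end{remark}

\section{Concluding remarks and discussion}\label{sec:end}

With unknown margins, the fourth moment is only a lower bound for the worst
asymptotic variance, Blomqvist's beta is no longer optimal, and Kendall's tau is
preferable to the whole class of transformed rank correlations. The results have
the following limitations.
\begin{itemize}
\item We have not determined the minimum in Proposition~\ref{prop:exist} or its
minimizers. The constant $1.69$ was chosen to separate the class from $\tau$, and
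we do not expect it to be sharp.
\item Theorems~\ref{thm:exact} and~\ref{thm:two} concern the variance of
$\hat\kappa_{G,n}$. They assert neither asymptotic normality nor a bias of order
$o(n^{-1/2})$. Corollary~\ref{cor:tau} needs neither property.
\item The worst case is taken over all copulas. On smaller sets, such as
positively dependent or parametric families, the order may be different.
\end{itemize}

\section{Proofs}\label{sec:proofs}

A \emph{score} is a nondecreasing $g\in L^2(0,1)$ with $g(1-u)=-g(u)$ almost
everywhere. It need not be standardized. For scores $f,g$ we put
$\kappa_g(P)=\E[g(U)g(V)]$ with $(U,V)\sim C_P$, $L(g)=L(\kappa_g)$, and
\[
T_n(f,g)=\frac1n\sum_if_n(R_i)g_n(S_i),\quad
J_{m,f}(u)=\int_{I_u}m\,\rd f,\quad
N(f,g)=\sup_{m\in\cM(g)}\|J_{m,f}\|_2 .
\]
For $\lambda>0$, both $g^\lambda=\max\{-\lambda,\min(g,\lambda)\}$ and
$r^\lambda=g-g^\lambda$ are scores.

\begin{proof}[\bf Proof of Proposition~\ref{prop:info}]
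The great-circle arc from $\sqrt{\rd P}$ to $\sqrt{\rd Q}$ gives laws $P_s$,
$0\le s\le d(P,Q)$, with $d(P_s,P_t)=|s-t|$. They are dominated by $P+Q$, so they
lie in $\cP$. Fix $n$ and suppose that $\sigma_n^2=\sup_P\Var_P(T_n)$ is finite.
Let $p,p'$ be the densities of the sample under $P_s$ and $P_{s+\delta}$, and let
$\Delta$ be the difference of the two means of $T_n$. Then
$\|\sqrt{p'}-\sqrt p\|_2^2=2-2\cos^n(\delta/2)\le n\delta^2/4$. By the
Cauchy--Schwarz inequality,
\[
|\Delta|=\Bigl|\int(T_n-\E_{P_s}T_n)(\sqrt{p'}+\sqrt p)(\sqrt{p'}-\sqrt p)\Bigr|
\le(2\sigma_n+|\Delta|)\frac{\sqrt n\,\delta}2 .
\]
Summing along the arc and letting $\delta\to0$ gives
$|\E_PT_n-\E_QT_n|\le\sqrt n\,\sigma_nd(P,Q)$. The first claim follows as
$n\to\infty$. If $n$ times the worst mean squared error is bounded along a
subsequence, then the bias vanishes along it. This gives the second claim.
\end{proof}

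Let $\|P-Q\|_\square$ be the supremum of $|P(Z)-Q(Z)|$ over all axis-parallel
quadrants $Z$, of all four orientations. Let $\mathbb P_n$ be the empirical
measure.

\begin{lemma}[Bounded scores]\label{lem:bounded}
If $|g|\le H$, then $|\kappa_g(P)-\kappa_g(Q)|\le4H^2\|P-Q\|_\square$,
$L(g)\le2H^2$, and
\begin{equation}\label{eq:sup}
|T_n(g,g)-\kappa_g(Q)|\le4H^2\bigl(\|\mathbb P_n-Q\|_\square+2/n\bigr),
\qquad Q\in\cP .
\end{equation}
For every score $g$, the estimator $T_n(g,g)$ is asymptotically unbiased for
$\kappa_g$.
\end{lemma}

\begin{proof}
Take a point at which the margins of $P$ equal $u$ and $v$. Let
$\delta_1,\dots,\delta_4$ be the masses that $Q-P$ gives to its lower left, upper
left, lower right and upper right quadrants. Then
$C_Q(u+\delta_1+\delta_2,v+\delta_1+\delta_3)=C_P(u,v)+\delta_1$. A copula is
nondecreasing and $1$-Lipschitz in each argument, so
\[
C_Q(u,v)-C_P(u,v)=\delta_1-\theta_1(\delta_1+\delta_2)-\theta_2(\delta_1+\delta_3)
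\]
for some $\theta_1,\theta_2\in[0,1]$. This is a convex combination of
$\delta_1,-\delta_2,-\delta_3,\delta_4$, whence $|C_P-C_Q|\le\|P-Q\|_\square$.
Hoeffding's identity $\kappa_g(P)=\iint\{C_P(u,v)-uv\}\,\rd g(u)\,\rd g(v)$ gives
the first bound. The second follows because the total variation distance is at
most $\sin(d/2)\le d/2$.

Replacing each observation by the uniform law on a small square around it gives a
law at which $\kappa_g$ equals $T_n(g,g)$. This proves \eqref{eq:sup}, and
asymptotic unbiasedness for bounded $g$ follows from the Glivenko--Cantelli
theorem. In general, replacing $g$ by $g^\lambda$ changes both $T_n(g,g)$ and
$\kappa_g$ by at most $2\|g\|_2\|r^\lambda\|_2$, which tends to zero.
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $g$ be a score, $0\le p<1/2$, and $g_{[p]}(u)=g(p+(1-2p)u)$. Then
\[
L(g)^2\ge2\int_0^pg^4+(1-2p)L(g_{[p]})^2 .
\]
In particular, $L(g)^2\ge\int_0^1g^4$.
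\end{lemma}

\begin{proof}
Let $O=(0,p)\cup(1-p,1)$ and $\phi=\min(g^2,\lambda)$. For small $s$, let $\pi_s$
be the measure under which $u$ has Lebesgue measure on $O$, and $v=u$ or $v=1-u$
with conditional probabilities $\{1+s\phi(u)\}/2$ and $\{1-s\phi(u)\}/2$. Both
margins of $\pi_s$ are Lebesgue measure on $O$.

Let $0<\ell<L(g_{[p]})$. By subdividing a great-circle arc, we find $P,Q$ with
$\delta=d(P,Q)>0$ arbitrarily small and
$\kappa_{g_{[p]}}(Q)-\kappa_{g_{[p]}}(P)\ge\ell\delta$. After an increasing change
of both coordinates, $P$ and $Q$ live on $(p,1-p)^2$. Put $s=\delta/\ell$,
$P'=\pi_0+(1-2p)P$, $Q'=\pi_s+(1-2p)Q$ and $w=\int_O\phi^2+(1-2p)\ell^2$. Then
\[
\kappa_g(Q')-\kappa_g(P')\ge s\int_O\phi g^2+(1-2p)\ell\delta\ge sw,
\qquad d(P',Q')^2=s^2w+o(s^2).
\]
Hence $L(g)^2\ge w$. If $L(g_{[p]})=0$, the same holds with $\ell=0$, $P=Q$ and
$s\downarrow0$. Now let $\lambda\to\infty$ and $\ell\to L(g_{[p]})$. The last
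claim follows as $p\to1/2$.
\end{proof}

\begin{lemma}[Variance inequality]\label{lem:var}
For all scores $f,g$, all $n\ge1$ and all $P\in\cP$,
\[
\{n\Var_PT_n(f,g)\}^{1/2}\le5\|f\|_4\|g\|_4+11N(f,g)+11N(g,f).
\]
\end{lemma}

\begin{proof}
Since $|T_n(f,g)|\le\|f\|_2\|g\|_2$, we may assume that $n\ge3$. Put
$Y=nT_n(f,g)$ and $n_0=\lceil n/2\rceil$. Fix $i$. For $j\ne i$, let $(R_j',S_j')$
be the ranks that observation $j$ would have if observation $i$ were moved to the
ranks $(n_0,n_0)$. Then $Y_i=\sum_{j\ne i}f_n(R_j')g_n(S_j')$ does not depend on
observation $i$. The Efron--Stein inequality \cite[Theorem~3.1]{blm} gives
$n\Var T_n(f,g)\le\E[n^{-1}\sum_i(Y-Y_i)^2]$. We bound this average for every
configuration of ranks.

Put $\alpha_j=|f_n(R_j')-f_n(R_j)|$ and $\gamma_j=|g_n(S_j')-g_n(S_j)|$. Only the
ranks between $R_i$ and $n_0$ move, each by one. Hence
$\sum_j\alpha_j=|f_n(R_i)-f_n(n_0)|\le2|f_n(R_i)|$, and likewise
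$\sum_j\gamma_j\le2|g_n(S_i)|$. Therefore
\[
|Y-Y_i|\le5|f_n(R_i)g_n(S_i)|+\sum_{j\ne i}\alpha_j|g_n(S_j)|
+\sum_{j\ne i}\gamma_j|f_n(R_j)| .
\]
The quadratic mean over $i$ of the first term is at most $5\|f\|_4\|g\|_4$. By
symmetry, it remains to treat the second term, which we call $a_i$.

Let $y_r=|g_n(S_j)|$ for the observation $j$ with $R_j=r$. Let $\chi_r$ equal one
on $[(r-2)/n,(r+1)/n]$ and decrease linearly to zero over a length $1/n$ on either
side. Put $m=\sum_ry_r\chi_r$. Since $\sum_r\chi_r\le4$ and $\int\chi_r\le4/n$, we
have $\int_Zm/4=\sum_rw_ry_r$ with $0\le w_r\le1/n$ and $\sum_rw_r\le|Z|$. Thus
$m/4\in\cM(g)$.

Let $U_r=(r-1+\xi)/n$ with $\xi$ uniform on $(0,1)$, so that
$f_n(r)=\E_\xi f(U_r)$. Since $m\ge\max(y_r,y_{r+1})$ on $[U_r,U_{r+1}]$ and
$|U_{n_0}-1/2|\le1/n$,
\[
a_i\le\E_\xi\Bigl|\int_{U_{n_0}}^{U_{R_i}}m\,\rd f\Bigr|
\le\E_\xi J_{m,f}(U_{R_i})+J_{m,f}(1/2+1/n).
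\]
As $J_{m,f}(u)$ is nondecreasing in $|u-1/2|$, the last term is at most
$(1-2/n)^{-1/2}\|J_{m,f}\|_2$. By Jensen's inequality, the quadratic mean of the
$a_i$ is at most $(1+\sqrt3)\|J_{m,f}\|_2\le11N(f,g)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:trim} gives $L(g)\ge\|g\|_4^2$. The middle inequality follows from
Proposition~\ref{prop:info} and Lemma~\ref{lem:bounded}. The last follows from
Lemma~\ref{lem:var}, since $5^2+22^2=509$. It remains to prove $N(G)\le6L(g)$
when $L(g)<\infty$.

Let $m\in\cM(g)$. Averaging $m(u)$ and $m(1-u)$ does not change $J_{m,g}$, so we
assume that $m(u)=m(1-u)$. Put $k=(m-\int m)/2$. For convex $\varphi$ and
independent uniform $U,U'$,
\[
\E\varphi(k(U))\le\E\varphi\Bigl(\frac{m(U)-m(U')}2\Bigr)
\le\E\frac{\varphi(m(U))+\varphi(-m(U))}2\le\E\varphi(g(U)).
\]
Laws in convex order admit a martingale coupling \cite{strassen}. Hence there is a
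copula $C$ with $\E[g(V)\mid U]=k(U)$. By averaging, we may take $C$ invariant
under $u\mapsto1-u$.

The function $\psi(u)=\int_{1/2}^uk'g$ is bounded and satisfies
$\psi(1-u)=-\psi(u)$. Let $P_s$ have density $1+s\psi(u)$ with respect to $C$. Its
second margin is uniform. Its first margin is $u+s\Psi(u)$, where
$\Psi(u)=\int_0^u\psi$. With $\Gamma(u)=\int_0^ug$, which vanishes at $0$ and $1$,
\[
\kappa_g(P_s)=\int_0^1k(u)g(u+s\Psi(u))\{1+s\psi(u)\}\,\rd u
=-\int_0^1k'(u)\Gamma(u+s\Psi(u))\,\rd u .
\]
Since $|\Psi(u)|\le\|\psi\|_\infty\min(u,1-u)$, dominated convergence shows that
the derivative at $s=0$ is $-\int k'g\Psi=\|\psi\|_2^2$. Also
$d(P_0,P_s)=|s|\|\psi\|_2+o(s)$, so $L(g)\ge\|\psi\|_2$. Integration by parts over
$I_u$ gives $4\psi(u)=2m(u)g(u)-J_{m,g}(u)$ for almost every $u>1/2$. Since
$\|m\|_4\le\|g\|_4$, we obtain $\|J_{m,g}\|_2\le4L(g)+2\|g\|_4^2\le6L(g)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
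By Proposition~\ref{prop:info} and Lemma~\ref{lem:bounded}, it suffices to show
that
\begin{equation}\label{eq:upper}
\limsup_n\sup_P\{n\Var_PT_n(g,g)\}^{1/2}\le L(g)
\end{equation}
for every score with $L(g)<\infty$.

\emph{Bounded scores.} The statistic depends only on ranks, so it suffices to
consider an arbitrary sequence of copulas $C_n$. Divide $[0,1]^2$ into $k^2$ equal
squares. Let $p_n$ be the vector of their $C_n$-masses and $\hat p_n$ the vector of
their empirical masses. We work along a subsequence on which $p_n\to p$. For a
probability vector $w$, let $Q_{n,w}\in\cP$ give the squares the masses $w$ and
have the same conditional laws on them as $C_n$. On null squares we use the
uniform law.

We have $Q_{n,\hat p_n}=\E[\mathbb P_n\mid\hat p_n]$. Within $[0,1]^2$, a quadrant
$Z$ is the union of a quadrant of grid squares and a remainder $Z'$ with
$C_n(Z')\le2/k$. Moreover,
\[
(\mathbb P_n-Q_{n,\hat p_n})(Z)
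=(\mathbb P_n-C_n)(Z')-\E[(\mathbb P_n-C_n)(Z')\mid\hat p_n].
\]
The empirical process indexed by quadrants is asymptotically equicontinuous, and
its supremum has bounded moments, uniformly in the underlying law
\cite[Sections~2.8 and~2.14]{vw}. By the conditional Jensen inequality and
\eqref{eq:sup},
\begin{equation}\label{eq:grid}
\limsup_n n\E\bigl[\{T_n(g,g)-\kappa_g(Q_{n,\hat p_n})\}^2\bigr]\le\eta_k,
\end{equation}
where $\eta_k$ does not depend on $(C_n)$ and tends to zero as $k\to\infty$.

By Lemma~\ref{lem:bounded}, the functions
$\varphi_n(z)=\sqrt n\{\kappa_g(Q_{n,p_n+z/\sqrt n})-\kappa_g(C_n)\}$ are uniformly
Lipschitz, and they vanish at zero. Extend them to $\IR^{k^2}$ with the same
Lipschitz constant. Along a further subsequence they converge locally uniformly to
some $\varphi$. Equip the space
$\{z:\sum_jz_j=0,\ z_j=0\text{ if }p_j=0\}$ with the norm
$|z|^2=\sum_{p_j>0}z_j^2/p_j$. For $z,z'$ in this space,
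\[
\sqrt n\,d(Q_{n,p_n+z/\sqrt n},Q_{n,p_n+z'/\sqrt n})\to|z-z'|,
\]
so $\varphi$ is $L(g)$-Lipschitz there. The vector $\sqrt n(\hat p_n-p_n)$ has
bounded fourth moments and converges in law to a standard normal vector $\xi$ of
this Euclidean space. Therefore
$n\Var\kappa_g(Q_{n,\hat p_n})\to\Var\varphi(\xi)$, which is at most $L(g)^2$ by
the Gaussian Poincar\'e inequality \cite[Theorem~3.20]{blm}. Together with
\eqref{eq:grid}, this proves \eqref{eq:upper} as $k\to\infty$.

\emph{Unbounded scores.} By Theorem~\ref{thm:two}, $\|g\|_4$ and $N(g,g)$ are
finite. We claim that $N(g,r^\lambda)$, which is nonincreasing in $\lambda$, tends
to zero. Suppose that it always exceeds some $\delta>0$. Given $\lambda_j$, choose
$m_j\in\cM(r^{\lambda_j})$ with $\|J_{m_j,g}\|_2>\delta$. Take $s_0>0$ with
$|r^{\lambda_j}|^*\ge\|m_j\|_\infty$ on $(0,s_0)$. Then choose
$\lambda_{j+1}\ge\lambda_j+\|m_j\|_\infty$ with
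$\|r^{\lambda_{j+1}}\|_1\le\frac12\int_0^{s_0}|r^{\lambda_j}|^*$. Considering
$|Z|\le s_0$ and $|Z|>s_0$ separately shows that
$m_j/2\in\cM(r^{\lambda_j}-r^{\lambda_{j+1}})$. The decreasing rearrangements of
the functions $|r^{\lambda_j}-r^{\lambda_{j+1}}|$ sum to at most $|g|^*$, so
$(m_1+\dots+m_l)/2\in\cM(g)$. Since the $J_{m_j,g}$ are nonnegative,
$N(g,g)^2\ge l\delta^2/4$ for all $l$. This contradiction proves the claim.

Next, $m\in\cM(g)$ implies $(m-\mu)_+\in\cM(r^\mu)$. Hence
$N(r^\lambda,g)\le2\mu\|r^\lambda\|_2+N(g,r^\mu)$ for all $\mu>0$, and so
$N(r^\lambda,g)\to0$ as well. Apply Lemma~\ref{lem:var} to both terms on the right
of
\[
T_n(g,g)-T_n(g^\lambda,g^\lambda)=T_n(r^\lambda,g)+T_n(g^\lambda,r^\lambda).
\]
It follows that $\sqrt n$ times the standard deviation of this difference is at
most
\[
\varepsilon_\lambda=10\|r^\lambda\|_4\|g\|_4+22N(r^\lambda,g)+22N(g,r^\lambda),
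\]
which tends to zero. Proposition~\ref{prop:info}, applied to
$\kappa_g-\kappa_{g^\lambda}$, gives $L(g^\lambda)\le L(g)+\varepsilon_\lambda$. By
the bounded case, the left side of \eqref{eq:upper} is at most
$L(g)+2\varepsilon_\lambda$ for every $\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:finite}]
1) This is part of Lemma~\ref{lem:bounded}.

2) The function $\eta(t)=g(1-t/2)=|g|^*(t)$ is convex and nonincreasing, and
$\eta(1)=0$. Let $\bar\eta(t)=t^{-1}\int_0^t\eta$. Convexity gives
$t|\eta'(t)|\le2\{\bar\eta(t)-\eta(t)\}$. Since $|\eta'|$ is nonincreasing, every
$m\in\cM(g)$ with $m(u)=m(1-u)$ satisfies
\[
J_{m,g}(1-t/2)\le2\int_0^{1-t}\eta(s)|\eta'(t+s)|\,\rd s
\le2\{t|\eta'(t)|\bar\eta(t)+\eta(t)^2\}\le4\bar\eta(t)^2,
\]
where we split the integral at $s=t$. Hardy's inequality
$\|\bar\eta\|_4\le\frac43\|\eta\|_4$ gives the bound on $N(G)$, and
Theorem~\ref{thm:two} applies.

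3) Take a compact Lebesgue null set $Z\subset(0,1)$ with $\rd g(Z)>0$. For any
$\lambda>0$, the function $m(u)=\lambda\{1-\operatorname{dist}(u,Z)/\delta\}_+$ lies
in $\cM(g)$ for small $\delta$, because $g$ is unbounded. We have
$J_{m,g}(u)\ge\lambda\,\rd g(Z)$ whenever $I_u\supseteq Z$. Thus $N(G)=\infty$, and
Theorem~\ref{thm:two} applies.
\end{proof}

The remaining proofs use two families of laws. Let $P_q$ spread mass $q$ uniformly
on the segment from $(0,0)$ to $(1,1)$, and mass $1-q$ uniformly on the segment
from $(1,2)$ to $(2,1)$. Under its copula, $V=U$ if $U\le q$, and $V=1+q-U$
otherwise. Let $P_q'$ put masses $q$ and $1-2q$ on these two segments, and mass $q$
on the segment from $(2,2)$ to $(3,3)$. For $0\le p\le q\le1/2$,
\begin{equation}\label{eq:dist}
d(P_p,P_q)=2(\arcsin\sqrt q-\arcsin\sqrt p),\qquad
d(P_p',P_q')=2(\arcsin\sqrt{2q}-\arcsin\sqrt{2p}).
\end{equation}
For a score with $\|g\|_2=1$, let $h=-g$ on $(0,1/2)$. This function is
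nonnegative and nonincreasing. Put
\[
A(q)=\int_0^qh^2,\qquad B(q)=\int_0^qh,\qquad K(q)=1+\kappa_g(P_q).
\]
Then $A(1/2)=1/2$ and $\kappa_g(P_q')=4A(q)-1$. Moreover,
\begin{align}
K(q)&=1+A(q)-\int_0^{1-q}g(u)g(u+q)\,\rd u\nonumber\\
&=2A(q)+\frac12\int_0^{1-q}\{g(u+q)-g(u)\}^2\,\rd u
\ \ge\ 2A(q)+\frac{2B(q)^2}{1-q}.\label{eq:K}
\end{align}
The last step is the Cauchy--Schwarz inequality, since $g(u+q)-g(u)$ integrates to
$2B(q)$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:classical}]
By \eqref{eq:dist}, $L(g)^2\ge q(1-q)K'(q)^2$ wherever $K$ is differentiable. For
$\beta$ we have $K(q)=4q$. Letting $q\uparrow1/2$ gives $L(\beta)^2\ge4$, and
Lemma~\ref{lem:bounded} gives equality. For $G_0$ we have $g(u)=-\sqrt2\cos\pi u$
and
\[
K'(q)=1+\cos2\pi q+2\cos\pi q+\pi(1-q)\sin\pi q,
\]
and we use $K'(1/4)>4.08$. For $\rho_{\rm S}$ we have $K'(q)=6(1-q)^2$, and we take
$q=1/6$. The upper bound follows from Proposition~\ref{prop:info}, because
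$\rho_{\rm S}$ is the mean of a $U$-statistic of degree three with a kernel bounded
by one, whose variance is at most $3/n$ \cite{hoeffding}. The claim for $\zeta$
follows from Theorem~\ref{thm:two} and Corollary~\ref{cor:finite}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $c=1.69$. Suppose that a score $g$ satisfies $\|g\|_2=1$ and $L(g)^2<c$.

\emph{Step 1: reduction to a bounded score.} By Lemma~\ref{lem:trim},
$\int g^4<c$. Define
\[
\Theta_g(p)=2\int_0^pg^4+c\,\frac{\{1-2A(p)\}^2}{1-2p},\qquad0\le p<1/2 .
\]
The fraction is at most $\int_p^{1-p}g^4$, so $\Theta_g$ extends continuously with
$\Theta_g(1/2)=\int g^4<c=\Theta_g(0)$. Let $p$ maximize $\Theta_g$. Then $p<1/2$
and $s=\|g_{[p]}\|_2>0$. By Lemma~\ref{lem:trim} and $\Theta_g(p)\ge c$,
\[
(1-2p)L(g_{[p]})^2<c-2\int_0^pg^4\le c(1-2p)s^4 .
\]
So $\tilde g=g_{[p]}/s$ is another counterexample. The identity
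\[
\Theta_g(p+(1-2p)q)=2\int_0^pg^4+(1-2p)s^4\Theta_{\tilde g}(q)
\]
shows that $\Theta_{\tilde g}$ is maximal at zero. Replacing $g$ by $\tilde g$, we
may assume that $\Theta_g\le c$.

Put $\mu=A(q)/q$. Since $\int_0^qg^4\ge q\mu^2$, the inequality $\Theta_g(q)\le c$
implies
\begin{equation}\label{eq:mu}
\{1+2(c-1)q\}\mu^2-2c\mu+c\le0 .
\end{equation}
Letting $q\to0$ gives $h^2\le c+\sqrt{c(c-1)}<25/9$. Hence $h\le H:=5/3$. At
$q_0=0.04$, \eqref{eq:mu} gives $\mu<2.5832$. Therefore
\begin{equation}\label{eq:start}
A(q_0)\le0.1034,\qquad B(q_0)\le q_0\sqrt\mu\le0.0643 .
\end{equation}

\emph{Step 2: two constraints.} Let $q_0\le q\le1/2$. Apply $L(g)<1.3$ to
$P_{q_0}'$ and $P_q'$. By \eqref{eq:dist} and \eqref{eq:start},
\begin{equation}\label{eq:first}
A(q)\le e(q):=0.65\arcsin\sqrt{2q}-0.0829 .
\end{equation}

For the second constraint, extend $g$ to $\IR$ by $-H$ on the left and $H$ on the
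right. By the identity in \eqref{eq:K},
\begin{align*}
K(q)-A(q)-2HB(q)+H^2q&=\frac12\int_\IR\{g(u+q)-g(u)\}^2\,\rd u\\
&=\frac12\iint(q-|u-v|)_+\,\rd g(u)\,\rd g(v)
\end{align*}
for $0\le q\le1/2$. Thus $K-A-2HB$ is convex and vanishes at zero. With
$\varepsilon=q_0/q$, this gives
\[
K(q_0)\le A(q_0)+2HB(q_0)+\varepsilon\{K(q)-A(q)-2HB(q)\}.
\]
Applying $L(g)<1.3$ to $P_{q_0}$ and $P_q$ gives
$K(q)\le K(q_0)+2.6(\arcsin\sqrt q-\arcsin0.2)$. We combine these two inequalities
with \eqref{eq:K}, \eqref{eq:start} and $2.6\arcsin0.2>0.5235$. The result is
\begin{equation}\label{eq:second}
F_q(A(q),B(q))\le2.6\arcsin\sqrt q-0.20575,
\end{equation}
where
\[
F_q(a,b)=(2-\varepsilon)a+\frac{2(1-\varepsilon)}{1-q}\,b^2+2\varepsilon Hb
\]
is increasing in $a\ge0$ and in $b\ge0$.

\emph{Step 3: a comparison function.} Consider the positive nonincreasing function
\[
h_*(u)=\begin{cases}
5/3,&0\le u\le0.04,\\
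1.37,&0.04<u\le0.12,\\
1.13,&0.12<u\le0.23,\\
0.27+1.12(1-2u),&0.23<u\le0.5,
\end{cases}
\]
and let $A_*(q)=\int_0^qh_*^2$ and $B_*(q)=\int_0^qh_*$. Then
\[
A_*(0.23)=0.40172\ldots,\qquad A_*(1/2)=0.49841\ldots,\qquad
B_*(1/2)=0.45511\ldots.
\]

We first show that
\begin{equation}\label{eq:small}
A(q)\le A_*(q),\qquad0\le q\le0.23 .
\end{equation}
On $[0,0.04]$ this follows from $h\le H$. On the rest, \eqref{eq:first} shows that
it suffices to check $e\le A_*$. The function $e$ is concave, with
$e(0.07)<0.1664$ and $1.87<e'(0.07)<1.88$. On $[0.04,0.12]$, $A_*$ is linear with
slope $1.8769$, and $A_*(0.07)>0.1674$. So $A_*$ lies above the tangent to $e$ at
$0.07$ on this interval. On $[0.12,0.23]$ we have $e'\ge1.3>1.13^2$, so $A_*-e$ is
decreasing. It is positive at the right endpoint, because $e(0.23)<0.4016$.

We next show that
\begin{equation}\label{eq:large}
F_q(A_*(q),B_*(q))>2.6\arcsin\sqrt q-0.20575,\qquad0.23\le q\le1/2 .
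\end{equation}
Put $x=1-2q\in[0,0.54]$. Integrating $h_*$ and $h_*^2$ over $[q,1/2]$ gives
\[
A_*(q)\ge a:=0.4984-0.0365x-0.1512x^2-0.2091x^3,\qquad
B_*(q)\ge b:=0.455-0.135x-0.28x^2,
\]
and $a,b>0$. Expanding and rounding the coefficients down,
\begin{align*}
(1-x^2)F_q(a,b)&=2(0.96-x)(1+x)a+4(0.92-x)b^2+\tfrac4{15}(1+x)b\\
&\ge1.8401-1.3049x-1.7741x^2+0.8334x^3+0.3052x^4+0.1046x^5 .
\end{align*}
Also $2\arcsin\sqrt q=\pi/2-\arcsin x\le\pi/2-x-x^3/6-3x^5/40$. Hence $1-x^2$ times
the right side of \eqref{eq:large} is at most
\[
1.8363-1.3x-1.8363x^2+1.0834x^3+0.1192x^5+0.0975x^7 .
\]
Since $0.0146x+0.0975x^3<0.025$, the difference of these two polynomials is at
least
\[
(0.0038-0.0049x)+x^2(0.0622-0.25x+0.28x^2).
\]
The first bracket is positive on $[0,0.54]$, and the quadratic has a negative
discriminant. This proves \eqref{eq:large}.

\emph{Step 4: choice of the violated constraint.} Let $q$ maximize $D=A-A_*$ on
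$[0,1/2]$. Since $A(1/2)=1/2>A_*(1/2)$, we have $D(q)>0$, and so $q>0.23$ by
\eqref{eq:small}. The function $w=1/(h+h_*)$ is positive, bounded and
nondecreasing, and $h-h_*=wD'$ almost everywhere. Hence
\[
B(q)-B_*(q)=\int_0^qwD'=w(0+)D(q)+\int_{(0,q)}\{D(q)-D(u)\}\,\rd w(u)>0 .
\]
Thus $A(q)>A_*(q)$ and $B(q)>B_*(q)$ at the same point $q$. Since $F_q$ is
increasing, \eqref{eq:second} contradicts \eqref{eq:large}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:exist}]
Let $c$ now denote the infimum. It lies in $[1.69,3]$ by Theorem~\ref{thm:main}
and Proposition~\ref{prop:classical}. A minimizing sequence of scores is bounded
in $L^4$ by Lemma~\ref{lem:trim}. By Helly's theorem, a subsequence converges
almost everywhere, and hence in $L^2$, to a score $g$ with $\|g\|_2=1$. The
corresponding measures of concordance converge pointwise on $\cP$, so
$L(g)^2\le c$.

Let $g$ be any minimizer. By the definition of $c$, we have
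$L(g_{[p]})^2\ge c\|g_{[p]}\|_2^4$. Lemma~\ref{lem:trim} then gives $\Theta_g\le c$,
with $\Theta_g$ defined using this value of $c$. So \eqref{eq:mu} holds, and
letting $q\to0$ gives $g^2\le c+\sqrt{c(c-1)}\le3+\sqrt6$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tau}]
We use the Ahlswede--Katona theorem in its analytic form \cite{ak,rw}. Let $k$ be a
symmetric $[0,1]$-valued kernel, let $Y,Y'$ be i.i.d., and put
$D=\E[k(Y,Y')\mid Y]$ and $\gamma=\E D$. Then
\[
\E[D^2]\le\max\{\gamma^{3/2},\,2\gamma-1+(1-\gamma)^{3/2}\}.
\]
It follows that $\Var D\le\max_{0\le s\le1}s^3(1-s)=27/256$. Take for $k$ the
indicator that two observations are concordant. The variance formula for
$U$-statistics \cite{hoeffding} gives
\[
n\Var_P(\hat\tau_n)\le16\Var D+\frac2{n-1}\le\frac{27}{16}+\frac2{n-1}.
\]
Conversely, $\tau(P_q)=1-2(1-q)^2$. By \eqref{eq:dist},
$L(\tau)^2\ge16q(1-q)^3$, which equals $27/16$ at $q=1/4$.
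Proposition~\ref{prop:info} completes the proof.
\end{proof}

\end{document}
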